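# Stale Scores Are Not Delayed Gradients: Federated AUC Maximization with Cyclic Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated AUC maximization with a general pairwise loss relies on the active–passive update, in which a client compares its fresh prediction scores with scores computed one cycle earlier. Existing analyses treat this update like a delayed gradient. They require a smooth loss and a step size that shrinks with the cycle length. We ask whether the update really behaves like a delayed gradient, and show for convex losses and affine scorers that it differs in both directions. First, it tolerates much more delay. With many statistically similar client groups and a loss such as the logistic loss, $O(\log(1/\epsilon))$ cycles suffice, whereas delayed gradients need $\Omega(\epsilon^{-1/3})$. Second, it tolerates much less nonsmoothness. For a fixed number of groups, its worst-case error can be driven to zero if and only if the loss is differentiable, and the $q$-norm hinge loss with $1<q<2$ takes exactly $\Theta(\epsilon^{-q/(q-1)})$ cycles. For the hinge loss, we give a dataset in the plane on which the true minimizer has AUC close to one and the algorithm returns a model with AUC close to zero.

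## 1 Introduction

Maximizing the area under the ROC curve (AUC) is a standard way to learn from imbalanced data. Given a scorer $h$ and a surrogate loss $\ell$, one solves

$$\min_{w}\; F(w)=\mathbb E_{z\sim P}\,\mathbb E_{z'\sim Q}\;\ell\big(h(w;z)-h(w;z')\big),\tag{1}$$

where $P$ and $Q$ are the distributions of positive and negative examples. In federated learning, the two members of a pair usually belong to different clients. Under cyclic participation, these clients are usually not even online together.

The active–passive method of Guo et al. (2023) handles this by sharing scores. A client scores its own example with the current model and takes an old score for the other member of the pair from a buffer. Vangapally et al. (2026) extend the method to cyclic participation, where the buffer is one full cycle, or *epoch*, old. Both papers assume a smooth loss and keep the model nearly fixed over the lifetime of a score. Vangapally et al. also list the barrier hinge and $q$-norm hinge losses as usable with their algorithm, noting for the former only that the speedup guarantee is lost.

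Because only half of each pair is old, the update is not a gradient of $F$ at any model, past or present. This raises a question.

> *Does a stale score nevertheless act like a delayed gradient?*

Delayed gradients have two familiar properties. Their progress is limited by the number of delay periods (Arjevani et al., 2020), and with small steps they converge on every convex Lipschitz problem (Nedić et al., 2001). We show that the active–passive update escapes the first limit and lacks the second guarantee.

**Long Epochs.** A long epoch performs one step of alternating minimization on a symmetric function of two models. When the groups are statistically similar, this yields convergence even though the model may cross the whole domain between buffer refreshes. For a smooth, strongly convex loss, the error contracts at a rate that does not depend on the conditioning of the features.

**Nonsmooth Losses.** We determine the worst-case error up to constants, for every step size and number of epochs, when $\ell'$ has Hölder order $\nu<1$. In particular, no step size gives convergence for a loss with a kink. Making both scores equally old restores convergence.

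**Reversed Rankings.** For the regularized hinge loss with a linear scorer, the failure can reverse almost the entire ranking. This happens with identical groups and with decreasing step sizes.

The table shows the number of epochs needed to reach objective error $\epsilon$.

| Setting | Active–passive | Delayed gradients |
|---|---|---|
| Smooth, strongly convex $\ell$; many similar groups | $O(\log(1/\epsilon))$ | $\Omega(\epsilon^{-1/3})$ |
| $q$-norm hinge, $1<q<2$; fixed number of groups | $\Theta(\epsilon^{-q/(q-1)})$ | $O(\epsilon^{-2})$ |
| Any loss with a kink; fixed number of groups | $\infty$ | $O(\epsilon^{-2})$ |

## 2 Related Work

### 2.1 Federated Pairwise Optimization

The squared loss has a minimax reformulation that avoids pairs (Ying et al., 2016), and Guo et al. (2020) and Yuan et al. (2021) federate it. For general losses, the closest works are Guo et al. (2023) and Vangapally et al. (2026). The latter obtain $O(\epsilon^{-3})$ epochs for stationarity and $\widetilde O(\epsilon^{-1/2})$ epochs under the Polyak–Łojasiewicz (PL) condition. Their theorems allow nonconvex scorers but assume a smooth loss, so our lower bounds do not contradict them.

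Yang et al. (2021) pair each example with the previous one and cover nonsmooth losses. They rescore the old example at the current model, which requires access to its features. Gao and Zhou (2015) study whether minimizers of $F$ rank well. Our question is whether the algorithm finds a minimizer at all.

### 2.2 Delayed and Alternating Methods

**Delayed gradients.** Nedić et al. (2001) prove convergence with delayed subgradients, and Arjevani et al. (2020) give tight bounds for quadratics. Later work removes the dependence on the largest delay (e.g., Mishchenko et al., 2022). In these results, each gradient is evaluated at a single model.

**Ideas we build on.** The use of a symmetric energy of two consecutive states goes back to the period-two theorem for threshold networks (Goles and Olivos, 1980). Beck (2015) gives rates for alternating minimization, and it is classical that exact block minimization can stall at a kink (Warga, 1963). Our counterexamples concern arbitrarily small stochastic steps. Their use of rare large samples is inspired by the counterexamples for Adam (Reddi et al., 2018) and signSGD (Karimireddy et al., 2019).

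## 3 Preliminaries and Notations

There are $N$ clients in $K$ groups of equal size. Each client holds finitely many positive and negative examples. Let $P^k$ be the law of a uniformly random positive example of a uniformly random client in group $k$, and let $P=\frac1K\sum_kP^k$. Define $Q^k$ and $Q$ likewise. The AUC of $w$ is $\Pr(h(w;z)>h(w;z'))$ for independent $z\sim P$ and $z'\sim Q$.

**Assumption 3.1.** (i) The loss $\ell$ is convex and $1$-Lipschitz, and $\ell'(t)\to-1$ as $t\to-\infty$, where $\ell'$ is any fixed selection of subgradients. (ii) An example is a pair $z=(x,o)$ with $\|x\|\le1$, and $h(w;z)=\langle w,x\rangle+o$. The domain $\mathcal W$ is the unit ball.

**Remark.** After rescaling, (i) covers the barrier hinge loss and every nonconstant, nonincreasing, convex Lipschitz loss.

We study the one-stage pairwise algorithm of Vangapally et al. (2026), with one client per round and a projection $\Pi$ onto $\mathcal W$.

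> **Algorithm 1: Active–passive method with cyclic participation**
>
> Start from $w=0$. In epoch $0$, record scores as below without updating the model.
>
> For each epoch $e=1,\dots,E$ and each group $k=1,\dots,K$, sample a client of group $k$ uniformly. This client performs $I$ steps of the following form.
>
> 1. Sample a local positive $z_t$ and a local negative $z_t'$. Record $a_t=h(w_t;z_t)$ and $b_t=h(w_t;z_t')$.
> 2. Draw a positive score $\tilde a_t$ and a negative score $\tilde b_t$, uniformly without replacement, from those recorded in epoch $e-1$.
> 3. Set $g_t=\ell'(a_t-\tilde b_t)\,x_t-\ell'(\tilde a_t-b_t)\,x_t'$ and $w_{t+1}=\Pi(w_t-\eta g_t)$.

**Notations.** The server model $w^{e,k}$ is the model at the start of round $k$ of epoch $e$, and $w^e=w^{e,1}$. The average of the server models over epochs $1,\dots,E$ is $\bar w$, and their average over the last two epochs is $\hat w$. We write $w^*$ for a minimizer of $F$ and $F^*=F(w^*)$. Two quantities recur:

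$$r=\eta KI,\qquad \omega(s)=\sup_{|t-t'|\le s}|\ell'(t)-\ell'(t')|.$$

Since $\|g_t\|\le2$, the model moves by at most $2r$ in an epoch. Earlier analyses require $r=O(1)$ and $\omega(s)=O(s)$.

## 4 Long Epochs

This section treats large $r$, where an old score says little about the current score of the same example.

**Assumption 4.1.** (i) All offsets satisfy $|o|\le1$, so scores lie in $[-2,2]$. (ii) On $[-4,4]$, the loss is $\mu$-strongly convex and $L$-smooth. (iii) For every vector $v$,

$$\mathbb E_P\langle v,x\rangle^2+\mathbb E_Q\langle v,x'\rangle^2\le\Gamma\big(\mathrm{Var}_P\langle v,x\rangle+\mathrm{Var}_Q\langle v,x'\rangle\big).$$

**Remark.** Part (ii) holds for the logistic loss. It also holds for the squared and exponential losses, after rescaling and extending them linearly outside $[-4,4]$. It does not make $F$ strongly convex in $w$. The constant $\Gamma$ is unchanged by invertible linear maps of the features. If the classes have means $\pm m$ and covariance $\Sigma$, then $\Gamma=1+m^\top\Sigma^{-1}m$.

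Clients may differ arbitrarily within a group. Differences between groups are measured by $\zeta=\frac1K\sum_k(\zeta_k^++\zeta_k^-)$, where

$$\zeta_k^+=\sup_{w\in\mathcal W,\,|s|\le2}\big|(\mathbb E_{P^k}-\mathbb E_P)\,\ell(h(w;z)-s)\big|,\qquad
\zeta_k^-=\sup_{w\in\mathcal W,\,|s|\le2}\big|(\mathbb E_{Q^k}-\mathbb E_Q)\,\ell(s-h(w;z'))\big|.$$

The analysis rests on the function

$$\Phi(u,v)=\mathbb E\,\ell\big(h(u;z)-h(v;z')\big)+\mathbb E\,\ell\big(h(v;z)-h(u;z')\big).$$

It is symmetric and jointly convex, and $\Phi(w,w)=2F(w)$. We extend it to distributions over models by drawing $u$ and $v$ independently. Let $\rho_e$ be the uniform distribution on the server models of epoch $e$. Each epoch is an approximate best response to the previous one.

**Lemma 4.2.** Suppose Assumptions 3.1 and 4.1(i) hold, and let $\chi=1/r+\eta I+\zeta$. For every $e\ge1$,

$$\xi_e:=\Phi(\rho_e,\rho_{e-1})-\min_{u\in\mathcal W}\Phi(u,\rho_{e-1})\quad\text{satisfies}\quad\mathbb E\,\xi_e\le26\chi.$$

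By symmetry, successive best responses minimize $\Phi$ alternately in its two arguments. This gives the following theorem.

**Theorem 4.3.** Suppose Assumptions 3.1 and 4.1(i) hold.

(a) For every $\gamma\in(0,1]$,
$$\mathbb EF(\hat w)-F^*\le4(1-\gamma)^{E-1}+2\omega(2\gamma)+26\chi/\gamma.$$

(b) If all of Assumption 4.1 holds and $\gamma=\mu/(\mu+L\Gamma)$, then
$$\mathbb EF(\hat w)-F^*\le4(1-\gamma)^{E-1}+26\chi/\gamma.$$

Similar groups can be obtained from any population by grouping at random.

**Corollary 4.4.** In the setting of part (b), split $N$ arbitrary clients uniformly at random into $K$ equal groups. With $\eta I=K^{-1/2}$ and $E=1+\lceil\gamma^{-1}\log K\rceil$,

$$\mathbb EF(\hat w)-F^*=O\Big(\gamma^{-1}\big(K^{-1/2}+\sqrt{K/N}\big)\Big).$$

No method based on delayed gradients has such a guarantee.

**Proposition 4.5.** For every $E$, there is a problem satisfying Assumptions 3.1 and 4.1, with $L=\mu$, $\Gamma=1$ and $\zeta=0$, on which the following holds. If a method starts at $0$ and its iterates in each epoch lie in the span of gradients of $F$ at iterates of earlier epochs, then its error after $E$ epochs is at least $1/(40(E+1)^3)$.

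**Remark. Role of the Delay:** Earlier bounds contain a term that grows with $r$. Here $r$ enters only through $1/r$. By part (a), for every differentiable loss the error tends to zero as $E\to\infty$ and $\chi\to0$.

**Comparison to Prior Work:** Fix $\gamma$, and take $K=\Theta(\epsilon^{-2})$ with either $\zeta=0$ or random groups with $N\ge K^2$. Then $O(\log(1/\epsilon))$ buffer refreshes suffice, without a PL condition. The number of rounds is $\widetilde O(\epsilon^{-2})$, as for stochastic gradient descent with fresh pairs. Scores may therefore be stale by a $1/\log(1/\epsilon)$ fraction of the entire run.

## 5 Nonsmooth Losses

We now allow arbitrary groups and consider short epochs. For comparison, define the *anchored variant* of Algorithm 1. In epoch $e$, it records scores computed at $w^e$, and in step 3 it uses local scores computed at $w^{e-1}$. Both scores in a pair then come from the same model, so the update is a delayed subgradient.

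**Theorem 5.1.** Under Assumption 3.1, Algorithm 1 satisfies

$$\mathbb EF(\bar w)-F^*\le\frac1{2rE}+18r+4\omega(6r).$$

The anchored variant satisfies this bound without the last term. With $r=1/(6\sqrt E)$, its error is at most $6/\sqrt E$.

The proof adapts the decoupling argument of Guo et al. (2023) and Vangapally et al. (2026). The main result of this section is that the term $\omega(6r)$ cannot be avoided.

**Definition 5.2.** A loss has *order* $\nu\in[0,1)$ if there are $c_1,c_2>0$ and $t_0$ such that $\omega(s)\le c_2s^\nu$ for all $s>0$, and

$$J(s):=\ell'(t_0+s)-\ell'(t_0-s)\ge c_1s^\nu\qquad\text{for }0<s\le1.$$

Every nondifferentiable loss has order $0$. The $q$-norm hinge loss, continued linearly so that $\ell'(t)=-\min\{1,(1-t)_+^{q-1}\}$, has order $q-1$ for $1<q<2$.

Let $\mathcal R(\eta,I,E)$ be the supremum of $\mathbb EF(\bar w)-F^*$ for Algorithm 1 over all client populations satisfying Assumption 3.1, with $\ell$ and $K$ fixed.

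**Theorem 5.3.** Let $K\ge2$, and let $\ell$ satisfy Assumption 3.1(i) and have order $\nu$. For all $\eta$, $I$ and $E$,

$$\mathcal R(\eta,I,E)=\Theta\Big(\min\Big\{1,\ \frac1{rE}+r^\nu\Big\}\Big),$$

with constants that depend only on $\ell$ and $K$.

**Corollary 5.4.** For $K\ge2$ and any loss satisfying Assumption 3.1(i), $\inf_{\eta,I}\mathcal R(\eta,I,E)\to0$ as $E\to\infty$ if and only if $\ell$ is differentiable. For the $q$-norm hinge loss with $1<q<2$, this infimum is $\Theta(E^{-(q-1)/q})$.

**Remark. Source of the Bias:** A subgradient of $F$ pushes the two members of a pair apart with equal weights. Suppose a pair has margin $t_0$ and both of its scores have moved by $D$ since the last epoch. The positive then sees margin $t_0+D$ and the negative sees $t_0-D$, so their weights differ by $J(D)$. When $J$ grows sublinearly, many small moves in one direction outweigh a rare large move in the other. Zero-mean sampling noise becomes a systematic force.

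## 6 Reversed Rankings with the Hinge Loss

The proof of Theorem 5.3 uses offsets to place a pair exactly at $t_0$. For a support vector ranker no such placement is needed, since optimization moves the support pairs to the kink.

In this section, scores are linear with no offsets or norm constraints, and the objective is

$$F(w)=\mathbb E\,\big(1-\langle w,x-x'\rangle\big)_++\tfrac12\|w\|^2.$$

The update in step 3 becomes $w_{t+1}=w_t-\eta_e(g_t+w_t)$, where the step size may depend on the epoch. Let $r_e=\eta_eKI$ and $S=\sum_{e=1}^Er_e$. The output $\bar w$ weights epoch $e$ by $r_e/S$.

**Theorem 6.1.** For every $K\ge1$ and $\kappa_0>0$, there are constants $I_0,c,C>0$ and a dataset on four points in $\mathbb R^2$, with $K$ identical groups, such that the following holds. If $I\ge I_0$, $r_1\le c$, and $\eta_e/2\le\eta_{e+1}\le\eta_e$ for all $e$, then

$$\mathrm{AUC}(w^*)\ge1-\kappa_0\qquad\text{and}\qquad\Pr\big(\mathrm{AUC}(\bar w)\le\kappa_0\big)\ge1-C/S.$$

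The same holds for every convex loss that equals the hinge loss outside $(1-\lambda,1+\lambda)$, provided $\lambda\le c\,r_E$.

**Remark.** The dataset does not depend on $I$ or on the step sizes. The theorem covers constant steps and the schedules $1/\sqrt e$ and $1/e$. It also covers the tuning of Vangapally et al. (2026) for small target error, in which $I\to\infty$, $r\to0$ and $rE\to\infty$. Under that tuning, the probability of a reversed ranking tends to one.

## 7 Conclusion

The active–passive update is better understood as alternating minimization than as a delayed gradient. This explains why logarithmically many buffer refreshes can suffice for smooth losses. At a kink, the two members of a pair can disagree about whether it is violated, and smaller steps do not remove the disagreement. Hinge-type losses should therefore be smoothed or used with anchored scores.

## 8 Limitations and Future Work

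Our upper bounds concern affine scorers and one client per round, so they do not address deep networks or parallel speedup. The lower bounds concern the active–passive update and not all algorithms for (1). Their constants are not optimized and deteriorate with $K$, and we have not measured the bias on real data. Neither of our upper bounds gives a vanishing error when $r$ is of constant order. Whether the method converges in that regime for smooth losses and many similar groups remains open.

## A Analysis of Long Epochs

Since projection is nonexpansive, every $u\in\mathcal W$ satisfies

$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\eta\langle g_t,w_t-u\rangle+4\eta^2.\tag{2}$$

### A.1 Proof of Lemma 4.2

Let $u$ minimize $\Phi(\cdot,\rho_{e-1})$. It is determined before epoch $e$ begins. For a step $t$ in round $k(t)$ of epoch $e$, define

$$f_t(w)=\ell\big(h(w;z_t)-\tilde b_t\big)+\ell\big(\tilde a_t-h(w;z_t')\big).$$

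This function is convex and $2$-Lipschitz, and $g_t\in\partial f_t(w_t)$. Summing (2) over the epoch and using $\|w_t-w^{e,k(t)}\|\le2\eta I$ gives

$$\frac1{KI}\sum_t\big[f_t(w^{e,k(t)})-f_t(u)\big]\le\frac2r+6\eta I.\tag{3}$$

**The law of the buffer.** Let $\hat Q^k$ be the empirical law of the negative scores still unused at the start of round $k$. Let $\bar Q$ be the law of $h(w^{e-1,j};z')$ for uniform $j$ and $z'\sim Q^j$. The Wasserstein distance $W_1$ between laws on $[-2,2]$ is the integral of the absolute difference of their distribution functions. We pass from $\hat Q^k$ to $\bar Q$ in three steps.

1. The unused scores form a uniformly random subset of the buffer, of size at least $K-k+1$. At each point, their distribution function differs from that of the full buffer by a centered variable of variance at most $1/(4(K-k+1))$.
2. Recomputing each buffered score at the server model of its round moves it by at most $2\eta I$.
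3. At each point, the distribution function of the recomputed buffer differs from that of $\bar Q$ by an average of $K$ martingale differences, one per round. Each has variance at most $1/4$.

Therefore

$$\mathbb E\,W_1(\hat Q^k,\bar Q)\le\frac2{\sqrt{K-k+1}}+2\eta I+\frac2{\sqrt K}.$$

The average of this bound over $k$ is at most $6/\sqrt K+2\eta I$. The same holds for the positive scores.

**From $f_t$ to $\Phi$.** Condition on the history at the start of round $k$, and let $v\in\{w^{e,k},u\}$. For a step $t$ of this round, $z_t\sim P^k$ and $\tilde b_t\sim\hat Q^k$ are independent. In the conditional expectation of $\ell(h(v;z_t)-\tilde b_t)$, replace $P^k$ by $P$, then $\hat Q^k$ by $\bar Q$, and then each $Q^j$ by $Q$. The result is the first term of $\Phi(v,\rho_{e-1})$, and the total change is at most

$$\zeta_k^++W_1(\hat Q^k,\bar Q)+\frac1K\sum_j\zeta_j^-.$$

The second term of $f_t$ is handled in the same way. After averaging over $k$, the expected error for each choice of $v$ is at most $2\zeta+12/\sqrt K+4\eta I$. With (3),

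$$\mathbb E\,\xi_e\le\frac2r+14\eta I+\frac{24}{\sqrt K}+4\zeta\le26\chi,$$

because $2/\sqrt K\le1/r+\eta I$. ∎

### A.2 Proof of Theorem 4.3

Let $\Delta_e=\Phi(\rho_e,\rho_{e-1})-2F^*$. Lipschitz continuity gives $\Delta_1\le8$. Symmetry and Jensen's inequality give

$$\Phi(\rho_E,\rho_{E-1})=\tfrac12\Phi(\rho_E,\rho_{E-1})+\tfrac12\Phi(\rho_{E-1},\rho_E)\ge\Phi(\hat w,\hat w).$$

Hence $F(\hat w)-F^*\le\Delta_E/2$.

Fix $e$ and a realization of the run. Write $\rho^s$ for the image of $\rho$ under $w\mapsto(1-s)w+sw^*$, and put $\phi(s,s')=\Phi(\rho_e^s,\rho_{e-1}^{s'})-2F^*$. The definitions of $\xi_e$ and $\xi_{e+1}$, together with symmetry, give

$$\phi(0,0)\le\phi(\gamma,0)+\xi_e,\qquad\Delta_{e+1}\le\phi(0,\gamma)+\xi_{e+1}.$$

Consequently,

$$\Delta_{e+1}\le\phi(\gamma,\gamma)+H+\xi_e+\xi_{e+1},\qquad H=\phi(0,\gamma)+\phi(\gamma,0)-\phi(0,0)-\phi(\gamma,\gamma).\tag{4}$$

Draw $u_e\sim\rho_e$, $u_{e-1}\sim\rho_{e-1}$, $z\sim P$ and $z'\sim Q$ independently, and let $\mathbb E'$ denote expectation over these draws. Set $\alpha_j=\langle u_j-w^*,x\rangle$ and $\beta_j=\langle u_j-w^*,x'\rangle$. Both lie in $[-2,2]$. Apply the inequality

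$$|\ell(t+p+p')-\ell(t+p)-\ell(t+p')+\ell(t)|\le|p|\,\omega(|p'|)\tag{5}$$

to the two terms of $\Phi$, with $(p,p')=(-\gamma\alpha_e,\gamma\beta_{e-1})$ and $(p,p')=(-\gamma\alpha_{e-1},\gamma\beta_e)$.

**Part (a).** Inequality (5) gives $H\le4\gamma\,\omega(2\gamma)$, and convexity gives $\phi(\gamma,\gamma)\le(1-\gamma)\Delta_e$. By Lemma 4.2,

$$\mathbb E\Delta_{e+1}\le(1-\gamma)\mathbb E\Delta_e+4\gamma\,\omega(2\gamma)+52\chi.$$

Unrolling this recursion and dividing by two proves (a).

**Part (b).** All margins lie in $[-4,4]$, where the right side of (5) can be replaced by $L|p||p'|$. Let

$$V=\mathbb E'(\alpha_e-\beta_{e-1})^2+\mathbb E'(\alpha_{e-1}-\beta_e)^2.$$

Given the two models, the terms in each difference are independent. So $V$ is at least the expected sum of their four conditional variances. By Assumption 4.1(iii),

$$H\le\frac{L\gamma^2}2\,\mathbb E'\big[\alpha_e^2+\beta_e^2+\alpha_{e-1}^2+\beta_{e-1}^2\big]\le\frac{L\Gamma\gamma^2}2V.$$

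Strong convexity of $\ell$ gives

$$\phi(\gamma,\gamma)\le(1-\gamma)\Delta_e-\frac\mu2\gamma(1-\gamma)V.$$

Since $L\Gamma\gamma=\mu(1-\gamma)$, the terms in $V$ cancel in (4). Thus $\mathbb E\Delta_{e+1}\le(1-\gamma)\mathbb E\Delta_e+52\chi$, which proves (b). ∎

### A.3 Proof of Corollary 4.4

The objective does not depend on the partition, so it suffices to bound $\mathbb E\zeta$. Let $n=N/K$. The quantity $\zeta_k^+$ is a convex function of the average of $n$ client distributions sampled without replacement. Sampling with replacement can only increase the expectation of such a function (Hoeffding, 1963; see Gross and Nesme, 2010, for the vector case). By Jensen's inequality, so can replacing each client by one of its examples at random.

We may therefore use $n$ independent examples from $P$. Let $\sigma_i$ be independent random signs. Symmetrization costs a factor of two. So does the contraction inequality for the $1$-Lipschitz function $\ell-\ell(0)$ (Ledoux and Talagrand, 1991, Theorem 4.12). Hence

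$$\mathbb E\zeta_k^+\le4\,\mathbb E\sup_{w,s}\Big|\frac1n\sum_i\sigma_i\big(\langle w,x_i\rangle+o_i-s\big)\Big|\le\frac{16}{\sqrt n}.$$

The same bound holds for $\zeta_k^-$. So $\mathbb E\chi\le2/\sqrt K+32\sqrt{K/N}$, and Theorem 4.3(b) applies. ∎

### A.4 Proof of Proposition 4.5

We use the chain construction of Nesterov (2004), as applied to delays by Arjevani et al. (2020). Let $d=E+1$, and let $\ell(t)=(1-t)^2/10$ on $[-4,4]$, extended linearly. Every client holds the negative $(0,0)$ and the $2d$ positives

$$\pm(\mathbf e_1,-d^{-1/2}),\qquad\pm\big(\tfrac12(\mathbf e_j-\mathbf e_{j+1}),0\big)\quad(j<d).$$

The features have mean zero, so $\Gamma=1$. The minimizer is $d^{-1/2}\mathbf 1$, and

$$F(w)-F^*=\frac1{10d}\Big[(w_1-d^{-1/2})^2+\frac14\sum_{j<d}(w_j-w_{j+1})^2\Big].$$

By induction, the iterates of epoch $e$ are supported on the first $e$ coordinates. Thus $w_d=0$ through epoch $E$, and the Cauchy–Schwarz inequality gives $F(w)-F^*\ge1/(40d^3)$. ∎

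## B Analysis of Nonsmooth Losses

### B.1 Proof of Theorem 5.1

Fix an epoch $e$ and let $v=w^{e-1}$. The iterates of epochs $e-1$ and $e$ are within $2r$ and $4r$ of $v$, respectively. Let $g_t^\circ$ be $g_t$ with all four scores recomputed at $v$. Then $\|g_t-g_t^\circ\|\le2\omega(6r)$, and so

$$\langle g_t,w_t-w^*\rangle\ge\langle g_t^\circ,v-w^*\rangle-4\omega(6r)-8r.$$

The clients, examples and buffer positions drawn in these two epochs are independent of $v$. Each passive example comes from a uniformly random step of epoch $e-1$. Hence

$$\mathbb E\Big[\frac1{KI}\sum_tg_t^\circ\,\Big|\,v\Big]=\mathbb E_{P\times Q}\big[\ell'(h(v;z)-h(v;z'))(x-x')\big]\in\partial F(v).$$

Summing (2) with $u=w^*$ over all steps, and using $\eta\le r$, gives

$$\frac1E\sum_{e=1}^E\mathbb EF(w^{e-1})-F^*\le\frac1{2rE}+4\omega(6r)+10r.$$

Since $F$ is convex and $2$-Lipschitz, passing to $\bar w$ costs at most $8r$. For the anchored variant $g_t=g_t^\circ$, so the term in $\omega$ is absent. ∎

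### B.2 Proof of Theorem 5.3

The upper bound follows from Theorem 5.1 and $F-F^*\le4$. For the lower bound we use three instances on $\mathcal W=[-1,1]$. In each, a client holds one positive and one negative. Write $\tau=\eta I=r/K$.

**Instance 1: error $\Omega(r^\nu)$ for small $r$.** Assume $\tau\le1$. Fix an integer $n\ge2$ with $n^{1-\nu}\ge32c_2/c_1$, and set

$$\delta=\frac1{32n},\qquad s=\frac{\delta\tau}{8n},\qquad\beta=\frac{\delta c_1s^\nu}{12K},\qquad\iota=\frac\beta{4K}.$$

Since $c_1s^\nu\le J(s)\le2$, we have $\beta\le\delta/12$. Each group has $n+1$ clients, holding the following examples $(x,o)$.

| Clients | Positive | Negative |
|---|---|---|
| Group 1, $n$ common clients | $(-\frac1{2n}-\beta,\,-\Lambda)$ | $(0,\Lambda)$ |
| Group 1, one rare client | $(\frac12-\beta,\,-\Lambda)$ | $(0,\Lambda)$ |
| Group 2 | $(\delta,\,t_0)$ | $(\delta,0)$ |
| Other groups | $(0,\,-\Lambda)$ | $(0,\Lambda)$ |

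Choose $\Lambda$ so large that $\ell'\le-1+\iota$ at every margin that can arise, unless both examples come from group 2. Such a pair has $x=x'$ and contributes a constant to $F$. Since $\mathbb E(x-x')=-\beta/K$, the slope of $F$ is at least $\beta/K-\iota\ge\beta/(2K)$. Thus $w^*=-1$.

We claim that the model drifts away from $w^*$:

$$\mathbb E\big[w^{e+1}-w^e\mid\text{history before epoch }e\big]\ge\beta\tau\qquad\text{whenever }w^e\le0.\tag{6}$$

Only rounds 1 and 2 move the model. Let $X$ be the displacement in round 1. Then $|X|\le\tau/2$, and round 2 moves the model by at most $2\delta\tau$. The endpoint $+1$ is not reached, so projection can only increase a step.

*Case 1: $w^e<-1+\tau/(4n)$.* A common client gives $X\ge-\tau/(4n)$ because of the projection. The rare client gives $X\ge\tau(\frac12-\beta-\iota)$. Hence

$$\mathbb EX\ge\frac{\tau(\frac14-\beta-\iota)}{n+1}\ge\frac\tau{10n}.$$

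Subtracting $2\delta\tau=\tau/(16n)$ leaves at least $\delta\tau\ge\beta\tau$.

*Case 2: $w^e\ge-1+\tau/(4n)$.* Here $\mathbb EX\ge-\tau(\beta+\iota)$. Let $t$ and $t'$ be steps of round 2 in epochs $e$ and $e-1$, respectively. Then $w_t-w_{t'}\le X+4\delta\tau$. A common client gives $X\le-\tau/(4n)$. Therefore $\delta(w_t-w_{t'})\le D$ always holds, where $D=-s$ if round 1 used a common client and $D=8ns$ otherwise.

Condition also on the client of round 1. At each step of round 2, each passive score comes from group 2 with probability $1/K$. Against such a score, the active positive sees a margin of at most $t_0+D$, and the active negative sees a margin of at least $t_0-D$. All other derivatives lie in $[-1,-1+\iota]$. Since $\ell'$ is monotone,

$$\mathbb E[-g_t]\ge\frac\delta K\big[\ell'(t_0-D)-\ell'(t_0+D)\big]-\iota.$$

By the choice of $n$, we have $J(8ns)\le c_2(16ns)^\nu\le nc_1s^\nu/2$. The expected displacement in round 2 is therefore at least

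$$\tau\Big[\frac\delta K\cdot\frac{nJ(s)-J(8ns)}{n+1}-\iota\Big]\ge\tau(3\beta-\iota).$$

Adding $\mathbb EX$ proves (6).

Now let $Y_e=(-w^e)_+$. Since $|w^{e+1}-w^e|\le\tau$,

$$Y_{e+1}^2\le Y_e^2-2Y_e(w^{e+1}-w^e)+\tau^2.$$

Using (6) and $Y_1=0$, we obtain $\frac1E\sum_e\mathbb EY_e\le\tau/(2\beta)$. Hence $\mathbb E\bar w\ge-\tau/(2\beta)-\tau$.

Because $\beta=\Theta(\tau^\nu)$ and $\nu<1$, there is $r_0=r_0(\ell,K)\in(0,1]$ such that $\mathbb E\bar w\ge-1/2$ for all $r\le r_0$. The expected error is then at least $\beta/(4K)=\Omega(r^\nu)$. When $\nu=0$, the instance does not depend on $\eta$, $I$ or $E$.

**Instance 2: error $\Omega(1)$ for $r>r_0$.** All negatives are $(0,0)$. The positives have feature $1$ in group 1, $-1/2$ in group 2, and $0$ elsewhere. Their offsets are low enough that $\ell'\le-3/4$ throughout. The slope of $F$ is at most $-1/(4K)$, so $w^*=1$.

Each $w^e$ is either $0$ or the model left by group 2, so $w^e\le1-\min\{1,\tau/4\}$. These models have total weight $1/K$ in $\bar w$. The error is at least $\min\{1,\tau/4\}/(4K^2)$.

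**Instance 3: error $\Omega(\min\{1,1/(rE)\})$.** All negatives are $(0,0)$. All positives have feature $x=\min\{1,1/(2rE)\}$ and an offset low enough that $\ell'\le-1/2$. Every iterate is at most $xrE\le1/2$, while the slope of $F$ is at most $-x/2$. The error is at least $x/4$.

The largest of the applicable bounds gives the theorem. ∎

### B.3 Proof of Corollary 5.4

If $\ell$ is differentiable, then $\ell'$ is continuous, monotone and bounded, and hence uniformly continuous. Theorem 5.1 with $r=E^{-1/2}$ gives convergence. Otherwise $\ell$ has order $0$, and Theorem 5.3 bounds $\mathcal R$ away from zero. For $\nu=q-1$, the minimum of $1/(rE)+r^\nu$ over $r$ is $\Theta(E^{-(q-1)/q})$. ∎

## C Analysis of the Hinge Loss

We prove Theorem 6.1 for general $\lambda$. The hinge loss is the case $\lambda=0$.

**The dataset.** Take an integer $n\ge\max\{160K,2/\kappa_0\}$, and set

$$\kappa=1/n,\qquad\pi=\kappa(1-\kappa),\qquad\delta=10^{-7}\kappa^2,\qquad R^2=4/\pi.$$

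Define $\theta\in[\kappa/2,\kappa]$ by $(1-\kappa)^2\theta-\kappa/2=\delta(1-\pi/2)$. Each group has $n$ clients, all holding the single negative $(0,\delta)$.

- One *rare* client holds the single positive $(0,-1/2)$.
- Every other client holds one *special* positive $(R,0)$ and $n-1$ copies of the *ordinary* positive $(0,\theta)$.

Under $P$, the special positive has mass $\pi$, and the second coordinate has mean $\delta(1-\pi/2)$. We take $c=\delta\kappa/32$ and $I_0=32R^2/(\delta\theta)$. Then for every $1\le e\le E$,

$$R^2\eta_e\le\delta\theta r_e/32,\qquad\lambda\le\delta\theta r_e/16.\tag{7}$$

Write $w=(m,u)$. Call $-\ell'\in[0,1]$ the *weight* of a pair. When the models involved have $|u|\le1$, a pair without the special positive has margin at most $1/2+\delta$, so its weight is $1$.

**Step 1: the minimizer.** The optimality condition says that $w^*$ is the mean of $x-x'$ multiplied by suitable weights in $-\partial\ell$. Hence $|u^*|\le1$. If $p$ is the weight of the special pair, then

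$$m^*=\pi Rp,\qquad u^*=\delta\pi(\tfrac12-p).$$

If $p\ge1/2$, the special margin $4p-\delta u^*$ is at least $2$, which forces $p=0$. So $p<1/2$, the special margin is at least $1-\lambda$, and $u^*>0$. Therefore $\mathrm{AUC}(w^*)=1-\kappa$.

Any model with $u<0$ misranks all ordinary positives and has AUC at most $2\kappa$. It remains to show that the second coordinate $\bar u$ of $\bar w$ is negative with the stated probability.

**Step 2: the dynamics.** Let $p_t=-\ell'(a_t-\tilde b_t)$ and $q_t=-\ell'(\tilde a_t-b_t)$. Let $A_t=Rm_t$ be the score of the special positive. By induction, $|u_t|\le1$, $A_t\ge0$, and

$$u_{t+1}=u_t+\eta_e(x_{t,2}-\delta q_t-u_t),\qquad A_{t+1}=(1-\eta_e)A_t+\eta_eR^2p_t\,\mathbb 1[z_t\text{ is special}].\tag{8}$$

Each step changes $u$ by at most $2\eta_e$. Moreover, $q_t=1$ unless $\tilde a_t$ is a special score.

**Step 3: the special score stays below a stale threshold.** Let $B_e$ be the largest negative-class score recorded in epoch $e$, and let $T_e=1+\lambda+B_{e-1}\ge1/2$. In epoch $e$, if $A_t>T_e$, then $A$ falls by at least $\eta_e/2$. Otherwise $A_{t+1}\le T_e+R^2\eta_e$. So once

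$$A\le T_e+R^2\eta_e\tag{9}$$

holds, it holds for the rest of the epoch.

We show by induction that (9) holds at the end of every epoch. This is clear for $e=1$, where $A$ starts at $0$. For $e\ge2$, with the convention $r_0=r_1$,

$$T_{e-1}-T_e=B_{e-2}-B_{e-1}\le2\delta r_{e-2}\le8\delta r_e.$$

At the start of epoch $e$, the score $A$ thus exceeds the right side of (9) by at most $8\delta r_e+R^2\eta_e<r_e/2$. This excess is removed within the $KI$ steps of the epoch.

It follows that throughout epoch $e-1$, for $e\ge4$,

$$A\le1+\lambda+\max\{B_{e-3},B_{e-2}\}+2R^2\eta_{e-1}.\tag{10}$$

**Step 4: in a typical epoch, the negative always sees a violation.** Let $N_e$ be the fraction of steps in epoch $e$ that sample the special positive. Let $u^e$ be the value of $u$ at the start of epoch $e$. Call $e\ge4$ *good* if:

- (i) no rare client is sampled in epochs $e-3,\dots,e$;
- (ii) $N_{e-1}\le2\kappa$;
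- (iii) $|u^{e-3}|\le\theta/64$.

Suppose $e$ is good. During these four epochs, $|u|+\delta\le\theta/64+8r_1+\delta\le\theta/32$. By (8), a step of size $\eta$ changes $u$ by at least $\eta(x_{t,2}-\theta/32)$, where $x_{t,2}\in\{0,\theta\}$.

The step sizes in the four epochs sum to at most $8r_{e-1}$, and at least half of the positives in epoch $e-1$ are ordinary. So every negative-class score in epoch $e$ satisfies

$$b_t\ge\max\{B_{e-3},B_{e-2}\}+\delta\theta r_{e-1}/4.$$

Together with (7) and (10), this gives $\tilde a_t-b_t<1-\lambda$ for every special score in the buffer. Hence $q_t=1$ throughout a good epoch.

Let $D_e$ be the mean of $1-q_t$ over epoch $e$. Each buffered score is used once, so $D_e\le N_{e-1}$ in every epoch. For $e\ge4$ we conclude that

$$D_e\le2\kappa\,\mathbb 1[\text{(i) or (iii) fails}]+\mathbb 1[\text{(ii) fails}].\tag{11}$$

**Step 5: averaging.** We may assume $S\ge1$. Write $\langle Z\rangle=\frac1S\sum_er_eZ_e$. Write $Y\preceq Y'$ if $Y\le Y'+\mathcal E$ for some $\mathcal E$ with $\mathbb E\mathcal E^2=O(1/S)$, where the constant depends only on $n$.

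Three kinds of error have this form:

- A weighted average of bounded martingale differences has variance $O(\sum_er_e^2/S^2)=O(1/S)$.
- A bounded telescoping sum divided by $S$ is $O(1/S)$.
- Because $r_e$ is nonincreasing, shifting a bounded sequence by at most three epochs changes its average by $O(1/S)$.

Let $X_e$ and $U_e$ be the means of $x_{t,2}$ and $u_t$ over epoch $e$. The variable $X_e$ is independent of earlier epochs and has mean $\delta(1-\pi/2)$. By (8),

$$u^{e+1}-u^e=r_e\big[(X_e-\mathbb EX_e)+\delta(D_e-\pi/2)-U_e\big].\tag{12}$$

Since $|U_e-u^e|\le2r_e$ and $|u^{e+1}-u^e|\le2r_e$, it follows that

$$(u^{e+1})^2-(u^e)^2\le2r_e\big[u^e(X_e-\mathbb EX_e)+\delta-(u^e)^2+4r_1\big].$$

Summing gives $\langle(u^e)^2\rangle\preceq\delta+4r_1\le2\delta$. The weighted frequencies of failure are therefore bounded as follows, in the sense of $\preceq$.

- Condition (i) fails with frequency at most $4K\kappa\le1/40$.
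- Condition (ii) fails with frequency at most $1/(\kappa I)\le\kappa/20$. This is Chebyshev's inequality, since $KI\,N_e$ is stochastically dominated by a $\mathrm{Binomial}(KI,\kappa)$ variable.
- Condition (iii) fails with frequency at most $2\delta(64/\theta)^2\le1/40$.

By (11), $\langle D\rangle\preceq3\kappa/20\le\pi/4$. Summing (12) now gives $\langle U\rangle\preceq-\delta\pi/4$. Finally, $\bar u\le\langle U\rangle+2r_1$ and $2r_1\le\delta\pi/8$, so

$$\bar u\preceq-\delta\pi/8.$$

Chebyshev's inequality yields $\Pr(\bar u\ge0)\le C/S$. With Step 1, this proves the theorem. ∎
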